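# Learning Curves for the Area Under the ROC Curve: Five Exponents and a Continuum of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the area under the ROC curve (AUC) of a learned ranking function can approach the best AUC in a given class, when the distribution is arbitrary but fixed and the sample size $N$ grows. For every class on a countable instance space, exactly one of five things happens: every subexponential rate is achievable; the optimal rate is $N^{-2}$; the rate lies between $1/N$ and $(\ln N)/N$; the optimal rate is $N^{-1/2}$; or no rate is achievable. We characterize each case by the ways in which members of the class disagree on pairs of instances. No noise condition is assumed. The second and third cases have no counterpart in agnostic binary classification. We then show that the window in the third case cannot be closed. For every regularly growing $g$ between $1$ and $\ln N$, some class of binary-valued functions of VC dimension at most two has optimal rate $g(N)/N$. Thus the finite lists of optimal rates known for the classification error have no analogue for the AUC.

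**Keywords:** Area Under the ROC Curve, Bipartite Ranking, Learning Curves, Universal Rates, Agnostic Learning.

## 1. Introduction

In bipartite ranking, a learner receives instances labeled positive or negative and must produce a real-valued function that tends to score positives above negatives. Its success is measured by the AUC. Agarwal et al. (2005) bounded the deviation between the empirical and the expected AUC, uniformly over a class $\mathcal F$, in terms of its bipartite rank-shatter coefficients. When these grow polynomially, maximizing the empirical AUC comes within $O(\sqrt{(\ln N)/N})$ of the best function in $\mathcal F$. Agarwal and Roth (2005) went on to study worst-case learnability.

That work was motivated by the observation that the AUC is not the error rate and may need complexity measures of its own. Yet the resulting rates look just like those for classification. They also describe a worst case in which the distribution may change with $N$. In an application the source of data stays fixed, and what one observes is a *learning curve*. We show that learning curves separate the two problems sharply.

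### 1.1 Learning Curves in (Binary) Classification

Bousquet et al. (2021) asked which rates one learner can attain on every distribution, with constants that depend on the distribution. For noiseless classification the optimal rate is exponential, $1/N$, or arbitrarily slow. Hanneke and Moran (2026) settled the agnostic case, in which the labels are unrestricted. There the optimal rate of the excess error is $e^{-N}$, $e^{-o(N)}$, $o(N^{-1/2})$, or arbitrarily slow. In particular, the best polynomial exponent is always $\infty$, $1/2$ or $0$.

Infinitely many rates are known to occur for real-valued regression with the absolute loss (Attias et al., 2024). In that problem a class can encode a rate in the magnitudes of its values.

### 1.2 Learning Curves in (Bipartite) Ranking

For the AUC, rates faster than $N^{-1/2}$ have been obtained under noise conditions (Clémençon et al., 2008). We know of no earlier classification of the rates achievable on all distributions. We prove two main results.

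* **Five exponents (Theorem 8).** The best exponent of every class is $\infty$, $2$, $1$, $1/2$ or $0$, and a structural property of the class tells which. Outside the case of exponent $1$, we determine the achievable subexponential rates exactly.
* **A continuum of rates (Theorem 9).** At exponent $1$, every regular rate between $1/N$ and $(\ln N)/N$ is optimal for some class. This happens even though the AUC ignores magnitudes and the classes are binary-valued.

Table 1 shows that the distinctions arise for familiar classes. The five binary-valued classes in it all have the same optimal rate for the classification error.

**Table 1:** Optimal rates for the excess AUC. Sets stand for their indicator functions.

| Class | Type | Optimal rate |
|---|---|---|
| Decision stumps on $\mathbb Q^d$ | 1 | every subexponential rate is achievable |
| Intervals in $\mathbb Q$ | 2 | $N^{-2}$ |
| Halfplanes in $\mathbb Q^2$ | 3 | $1/N$ |
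| The classes of Theorem 9 | 3 | $g(N)/N$ |
| Halfspaces in $\mathbb Q^d$, $d\ge5$ | 3 | $(\ln N)/N$ |
| Linear functions on $\mathbb Q^d$, $d\ge 2$ | 4 | $N^{-1/2}$ |
| All functions on an infinite set | 5 | no rate is achievable |

Section 2 sets up the model and three tools. Sections 3 and 4 present the two main results, and Section 5 lists what remains open. The proof of Theorem 8 occupies the appendices.

## 2. Ranking Regret and Achievable Rates

Throughout, $\mathcal X$ is countable, labels lie in $\{0,1\}$, and $\mathcal F$ is a nonempty class of real-valued functions on $\mathcal X$. A distribution $D$ is given by a marginal $\mu$ and a *posterior* $\eta(x)=\mathbf P\{Y=1\mid X=x\}$, which may be chosen freely off the support of $\mu$. Put $\rho=\mathbf P\{Y=1\}$ and

$$\ell_f(x,x')=\mathbf I_{\{f(x)>f(x')\}}+\tfrac12\mathbf I_{\{f(x)=f(x')\}} .$$

For $0<\rho<1$, the expected AUC is $A(f)=\mathbf E\,\ell_f(X,X')$, where $X$ is a random positive instance and $X'$ an independent negative one. Let $A(\mathcal F)=\sup_{f\in\mathcal F}A(f)$.

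A *learner* maps $N$ independent examples to a function $f_N:\mathcal X\to\mathbb R$. As in the classification results above, $f_N$ need not belong to $\mathcal F$. Our lower bounds also cover randomized learners.

**Definition 1 (Achievable rate)** *A* rate *is a sequence $R(N)\in(0,1]$ with $R(N)\to0$ and $\ln(1/R(N))=o(N)$. It is* achievable *for $\mathcal F$ if there is a learner such that every $D$ with $0<\rho<1$ has a constant $C_D$ with*

$$A(\mathcal F)-\mathbf E\,A(f_N)\le C_D\,R(N)\qquad\text{for all }N.$$

*Write $R=\Omega(r)$ if $\liminf R(N)/r(N)>0$. We call $r$ the* optimal rate *if the achievable rates are exactly those that are $\Omega(r)$.*

It is convenient to work with the unnormalized loss and regret

$$L_D(f)=\sum_{x,x'}D(x,1)D(x',0)\,\ell_f(x',x),\qquad 
\mathrm{Reg}(f)=\sum_{x,x'}\mu(x)\mu(x')\,(\eta(x)-\eta(x'))_+\,\ell_f(x',x).$$

The expression $\eta(x)(1-\eta(x'))-(\eta(x)-\eta(x'))_+$ is symmetric in $x,x'$, and $\ell_f(x,x')+\ell_f(x',x)=1$. This gives the standard identity (Clémençon et al., 2008)

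$$\mathrm{Reg}(f)=L_D(f)-L_D(\eta)=\rho(1-\rho)\,\big(A(\eta)-A(f)\big).\tag{1}$$

Give $[0,1]^{\mathcal X}$ the topology of pointwise convergence, which is compact and metrizable. Let $\mathcal P=\mathcal P(\mathcal F)$ be the closure of

$$\{\varphi\circ f:\ f\in\mathcal F,\ \varphi:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$

Call $D$ *well specified* if it has a posterior in $\mathcal P$.

**Lemma 2** *Let $0<\rho<1$. Then $A(\mathcal F)=A(\eta)$ if and only if $D$ is well specified.*

**Proof** If $\varphi_i\circ f_i\to\eta$, then every pair with $\eta(x)>\eta(x')$ is eventually ordered correctly by $f_i$. Hence $\mathrm{Reg}(f_i)\to0$.

Conversely, suppose $\inf_{\mathcal F}\mathrm{Reg}=0$, and let $W$ be a finite subset of the support. Some $f\in\mathcal F$ respects all strict inequalities of $\eta$ on $W$. Then $\eta=\varphi\circ f$ on $W$ for a nondecreasing $\varphi$. Let $W$ exhaust the support and pass to a convergent subsequence. ■

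The next lemma combines learners for countably many pieces of $\mathcal P$. Identifying a closed hypothesis in the limit is classical (Dembo and Peres, 1994). Falling back on a consistent learner when the class is suboptimal follows Hanneke and Moran (2026).

**Lemma 3** *Let $R$ be a rate, and let $\mathcal P$ be the union of closed sets $\mathcal C_1,\mathcal C_2,\dots$. Suppose that for each $j$ some learner has $\mathbf E\,\mathrm{Reg}(f_N)\le K_jR(N)$ for all $N$, all $\mu$ and all $\eta\in\mathcal C_j$. Then $R$ is achievable.*

**Proof** Let $\mathcal D_j$ be the set of distributions with a posterior in $\mathcal C_j$. It is closed under pointwise convergence of probability mass functions, because the posteriors have a convergent subsequence. The same is true of the set of all well-specified distributions.

Let $\hat D$ be the empirical distribution and put $\epsilon_N=\sqrt{2\ln(2/R(N))/N}$, so that $\epsilon_N\to0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat D-D\|_\infty\le\epsilon_N$ with probability at least $1-R(N)$. Run the learner of the least $j$ for which $\mathcal D_j$ is within distance $\epsilon_N$ of $\hat D$. If there is no such $j$, score each instance by its empirical fraction of positive labels, and score unseen instances $0$.

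Suppose $D$ is well specified, and let $j$ be least with $D\in\mathcal D_j$. For large $N$, the event above forces the choice of $j$. The expected regret is then at most $(K_j+1)R(N)$.

Otherwise, for large $N$, that event forces the fallback. Its expected regret tends to zero by dominated convergence. Thus $\mathbf E A(f_N)\to A(\eta)>A(\mathcal F)$, and the excess is eventually negative. ■

Our lower bounds rest on a uniform boundedness principle. It takes the place of the random branches of infinite trees used by Bousquet et al. (2021).

**Lemma 4** *Let $R$ be achievable, and let $\mathcal K\subseteq\mathcal P$ be nonempty and closed. There are a nonempty relatively open $O\subseteq\mathcal K$, a finitely supported marginal $\mu_0$, and constants $K$ and $\tau\in(0,1/2]$ such that*

$$\mathbf E\,\mathrm{Reg}(f_N)\le KR(N)\qquad\text{for all }N\tag{2}$$

*whenever $\eta\in O$ and $\mu=(1-|\nu|)\mu_0+\nu$ for a nonnegative measure $\nu$ of mass $|\nu|\le\tau$.*

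**Proof** Give marginals the $\ell_1$ metric. The pairs $(\mu,\eta)$ with $\eta\in\mathcal K$ form a completely metrizable space, on which $D$ varies continuously in $\ell_1$. For fixed $N$, the expected regret is a continuous function of $D$.

So for each integer $K$, the pairs satisfying (2) form a closed set. These sets cover the space, by (1) and Lemma 2; the regret vanishes if $\rho\in\{0,1\}$. By Baire's theorem, one of them has nonempty interior. Since finitely supported marginals are dense, the claim follows. ■

We describe such a marginal by saying that we *add* the mass $\nu$. Lemma 4 uses only well-specified distributions. All our results therefore also hold in the model where $\mathcal F$ is assumed to attain the optimal AUC.

Finally, it suffices to learn pairwise comparisons. A *preference* is a function $\pi$ with $\pi(x,x')+\pi(x',x)=1$ that takes values in $\{0,1\}$ when $x\ne x'$. Define $\mathrm{Reg}(\pi)$ by putting $\pi$ in place of $\ell_f$. The following is an out-of-sample version of the ordering by wins of Balcan et al. (2008). The small additive term matters for the rate $N^{-2}$.

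**Lemma 5** *Let $X_1,\dots,X_N$ be independent draws from $\mu$, and let $f(x)=\sum_i\pi(x,X_i)$. Then $\mathbf E\,\mathrm{Reg}(f)\le10\,\mathrm{Reg}(\pi)+N^{-2}$.*

**Proof** Fix $t\in[0,1]$. Call $x$ *high* if $\eta(x)>t$ and *low* otherwise. Draw $N+2$ points, and let $I$ be the number of high–low pairs that $\pi$ orders wrongly. Let $e_i$ be the number of these pairs that contain $i$. For high $i$, let $w_i$ be the sum of $\pi(X_i,X_l)$ over the other high $l$. For low $j$, let $w_j$ be the sum of $\pi(X_l,X_j)$ over the other low $l$.

The total score of a high $i$ against all other points exceeds that of a low $j$ by $1+w_i+w_j-e_i-e_j$. Leaving out their mutual comparison changes this by at most $1$. So the scores against the remaining $N$ points can fail to put $i$ strictly above $j$ only if

$$w_i+w_j\le e_i+e_j.\tag{3}$$

The values $w$ of any $q$ points of the same kind sum to at least $q(q-1)/2$. Hence at most $2s+1$ points of each kind have $w\le s$. Consider the pairs satisfying (3). Those with $e_i\ge\max(e_j,1)$ number at most $\sum_{i\text{ high}:\,e_i\ge1}(4e_i+1)\le5I$. The symmetric case gives another $5I$, and at most one pair has $e_i=e_j=0$.

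Divide $10I+1$ by $(N+2)(N+1)$, take expectations using exchangeability, and integrate over $t$. ■

## 3. The Five Exponents of the AUC

### 3.1 The Type of a Function Class

Two posteriors $\eta,\eta'$ *conflict* on $(x,x')$ if they order the two instances strictly and oppositely. Our complexity measure records how visible such conflicts are.

**Definition 6 (Grades)** *Let $\mathcal C\subseteq[0,1]^{\mathcal X}$.*

* *$\mathcal C$ is* VC-major *if the level sets $\{\eta>t\}$, for $\eta\in\mathcal C$ and $t\in\mathbb R$, have finite VC dimension.*
* *$\mathcal C$ is* gapped *if there is $\gamma>0$ such that, whenever $\eta,\eta'\in\mathcal C$ conflict on $(x,x')$, we have $|\eta-\eta'|\ge\gamma$ at one of $x,x'$. It is* doubly gapped *if this holds at both.*
* *A* star *of size $L$ consists of instances $x_1,\dots,x_L$, functions $\eta_1,\dots,\eta_L\in\mathcal C$ and an interval $I\subseteq[0,1]$ such that $\eta_i(x_j)\in I$ exactly when $i\ne j$. Its* width *is the length of $I$. We call $\mathcal C$* star-bounded *if, for some $L$ and $\epsilon>0$, it has no star of size $L$ and width at most $\epsilon$.*

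*We say that $\mathcal C$ has*

1. grade 1 *if it has no conflicts;*
2. grade 2 *if it is VC-major, doubly gapped and star-bounded;*
3. grade 3 *if it is VC-major and gapped;*
4. grade 4 *if it is VC-major.*

Stars are adapted from the star number of Hanneke and Yang (2015). Grades pass to subsets, and each grade implies the next. Indeed, a set without conflicts has nested level sets and no star of size three.

**Definition 7 (Type)** *The* type *of $\mathcal F$ is the least $k$ such that $\mathcal P(\mathcal F)$ is a countable union of closed sets of grade $k$. If there is no such $k$, the type is $5$.*

Countable unions play a similar role in nonuniform learnability (Benedek and Itai, 1994).

### 3.2 Rates for Each Type

**Theorem 8** *Let $\mathcal F$ be any nonempty class of ranking functions on a countable set, and let $R$ be a rate.*

1. *If $\mathcal F$ has type 1, then $R$ is achievable.*
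2. *If $\mathcal F$ has type 2, then $R$ is achievable if and only if $R=\Omega(N^{-2})$.*
3. *If $\mathcal F$ has type 3, then $R$ is achievable if $R=\Omega((\ln N)/N)$, and only if $R=\Omega(1/N)$.*
4. *If $\mathcal F$ has type 4, then $R$ is achievable if and only if $R=\Omega(N^{-1/2})$.*
5. *If $\mathcal F$ has type 5, then $R$ is not achievable.*

The upper bounds, proved in Appendix A, compare two posteriors only where they are far apart. In a gapped set, a pair is misranked only if one of its instances is uncertain. In a doubly gapped set both must be uncertain, which explains the square in $N^{-2}$.

The lower bounds, proved in Appendix B, use the invariance of $\mathcal P$ under monotone maps. A sufficiently narrow conflict can be contracted to any scale, including $N^{-1/2}$. This is why no exponent lies between $1/2$ and $1$.

### 3.3 Types of Some Function Classes

Let $\mathcal F$ consist of the indicators of a family $\mathcal H$ of sets. Then

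$$\mathcal P=\{a+(b-a)\mathbf I_S:\ 0\le a\le b\le1,\ S\in\overline{\mathcal H}\},$$

where the pointwise closure $\overline{\mathcal H}$ has the same traces on finite sets as $\mathcal H$. So $\mathcal P$ is the union of the constant functions and the closed sets

$$\mathcal C_{t,\beta}=\{a+(b-a)\mathbf I_S\in\mathcal P:\ a\le t-\beta,\ b\ge t+\beta\},\tag{4}$$

for rational $t\in(0,1)$ and $\beta\in(0,1/2]$. Each $\mathcal C_{t,\beta}$ is doubly gapped. Hence *every binary-valued class of finite VC dimension has type at most 3.*

**Stumps.** These form finitely many chains of sets, so their type is 1.

**Intervals.** Split (4) further according to a rational point $z\in S$. In a star of width at most $\beta$, the set $S_i$ separates $x_i$ from all the other points. Among five points, three lie weakly on one side of $z$, and the middle one cannot be separated in this way. So the type is at most 2. It is not 1, because the uncountably many intervals $(s,s+1)$, $s\in\mathbb R$, conflict pairwise.

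**Linear functions, $d\ge2$.** On finite sets, the level sets of $\mathcal P$ are cut out by halfspaces, so the type is at most 4. Let $\eta_w(x)=\sigma(x_1+wx_2)$, where $\sigma$ is the logistic function. Any countable cover has a piece containing $\eta_w,\eta_{w'}$ with $w<w'$ arbitrarily close. For rational $q\in(w,w')$, these conflict on the origin and $(-q,1,0,\dots,0)$. They differ there by at most $w'-w$, so that piece is not gapped. The type is 4.

**All functions on an infinite set.** By Baire's theorem, any countable closed cover of $[0,1]^{\mathcal X}$ has a piece with nonempty interior. Such a piece is not VC-major, so the type is 5.

## 4. A Continuum of Rates for the AUC

The logarithmic window in Theorem 8 reflects real differences between classes.

**Theorem 9** *Suppose that, for $N\ge3$, we have $1\le g(N)\le\ln N$, $g(N)$ is nondecreasing, and $g(N)/\ln N$ is nonincreasing. Then some class of binary-valued functions on a countable set, of VC dimension at most $2$, has optimal rate $g(N)/N$.*

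For example, $(\ln N)^\alpha/N$ is an optimal rate for every $\alpha\in[0,1]$. We first prove general upper and lower bounds for the indicators of a family $\mathcal H$, and then construct families on which they meet.

### 4.1 An Upper Bound from Nearby Traces

A union bound pays for the logarithm of the number of traces. For the AUC, that number may first be divided by the sample size. The same division occurs in bounds on $\epsilon$-nets by shallow-cell complexity (Chan et al., 2012).

**Theorem 10** *Let $M\ge1$ be nondecreasing with $\ln M(n)=o(n)$, and let $c\ge0$. Suppose that on any set of at most $n$ points, each trace of $\mathcal H$ has at most $nM(n)k^c$ traces within Hamming distance $k$, for all $k\ge1$. Then every rate that is $\Omega((1+\ln M(N))/N)$ is achievable.*

**Proof** By Lemmas 3 and 5, with half of the sample reserved for the latter, it suffices to learn a preference on each set (4).

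Consider $n$ independent examples, and regard the traces of $\mathcal H$ on them as sets $G$ of indices. Put

$$w(G)=\exp\Big(\beta\sum_{l\in G}(Y_l-t)\Big).$$

Define $w_{ij}(G)$ in the same way, omitting the terms $l=i,j$. It is within a factor $e$ of $w(G)$. With the other $n-2$ examples as training data, compare $X_i$ and $X_j$ by the sign of

$$\sum_Gw_{ij}(G)\big(\mathbf I_{\{i\in G\}}-\mathbf I_{\{j\in G\}}\big),\tag{5}$$

breaking ties by a fixed order. Let $S$ be the true trace. By exchangeability, the expected regret is at most $\mathbf EQ/(n(n-1))$, where $Q$ counts the pairs $i\in S$, $j\notin S$ for which (5) is not positive.

Divide all weights by $w(S)$. Given the instances, Hoeffding's lemma yields $\mathbf E\,w(G)\le e^{-\beta^2|G\triangle S|/2}$.

Call $G$ *near* if $|G\triangle S|\le k_0$, and let $Z\ge1$ be the total weight of the near traces. Call $i$ *bad* if the near traces with $i\in G\triangle S$ weigh more than $Z/20$. There are at most $20k_0$ bad indices.

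If $i\in S$ and $j\notin S$ are not bad, the near traces contribute at least $Z(0.9/e-e/20)\ge1/6$ to (5). For such a pair to count in $Q$, the other traces with $i,j\in G\triangle S$ must weigh at least $1/(6e)$. Therefore

$$Q\le20k_0n+6e\sum_{|G\triangle S|>k_0}|G\triangle S|^2w(G).$$

The last sum has expectation at most $nM(n)\sum_{k>k_0}k^{c+2}e^{-\beta^2k/2}$. This is $O(n)$ when $k_0$ is a sufficiently large constant multiple of $1+\ln M(n)$. ■

### 4.2 A Lower Bound from Linear Hypergraphs

A hypergraph is *linear* if any two edges share at most one vertex. Say that $\mathcal H$ *contains a hypergraph everywhere* if the following holds for every $S_0\in\mathcal H$ and finite $W\subseteq\mathcal X$. The vertices can be placed at distinct points outside $W$ so that every edge is the trace of a member of $\mathcal H$ that agrees with $S_0$ on $W$.

**Theorem 11** *Suppose that for each large $N$, the family $\mathcal H$ contains everywhere a linear $k$-uniform hypergraph with the following properties:*

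* *it has $n\in[5N,10N]$ vertices, and $4\le k=k_N\le\ln N$;*
* *its maximum degree is $2^k$, attained by at least half of the vertices.*

*Then every achievable rate is $\Omega(k_N/N)$.*

**Proof** Apply Lemma 4 to $\mathcal K=\{(1+\mathbf I_S)/3:S\in\overline{\mathcal H}\}$. The set $O$ contains the posteriors of all $S$ that agree with some $S_0\in\mathcal H$ on some finite $W\supseteq\operatorname{supp}\mu_0$. Place the hypergraph accordingly, and add mass $\tau/n$ at each vertex.

Each edge $E$ gives a distribution $D_E$ satisfying (2). Let $D_0$ be the distribution obtained by setting the posterior to $1/3$ at all vertices. Let $\Lambda_E$ be the likelihood ratio of $D_E^N$ to $D_0^N$. Direct calculation gives

$$\mathbf E_0\,\Lambda_E\Lambda_{E'}=\big(1+\mu(E\cap E')/2\big)^N.$$

Let $V_0$ be the set of vertices of maximum degree. For $x\in V_0$, put $Z_x=2^{-k}\sum_{E\ni x}\Lambda_E$. Then $\mathbf E_0Z_x=1$, and linearity gives

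$$\mathbf{Var}_0\,Z_x\le2^{-k}e^{k/10}+e^{1/10}-1\le1/4 .$$

Hence $\mathbf E_0\min(Z_x,Z_{x'})=1-\frac12\mathbf E_0|Z_x-Z_{x'}|\ge1/2$. It follows that

$$\mathbf E_0\sum_{x,x'\in V_0}Z_x\,\ell_{f_N}(x',x)\ \ge\ \frac12\sum_{x,x'\in V_0}\mathbf E_0\min(Z_x,Z_{x'})\ \ge\ \frac{n^2}{16}.$$

Under $D_E$, the regret is at least

$$\frac{\tau^2}{3n^2}\Big(\sum_{x\in E\cap V_0}\ \sum_{x'\in V_0}\ell_{f_N}(x',x)-\frac{k^2}2\Big),$$

where the subtracted term removes the pairs inside $E$. There are at most $n2^k/k$ edges. Averaging the expected regret over them gives

$$KR(N)\ge\frac{\tau^2}{3n^2}\Big(\frac{kn}{16}-\frac{k^2}{2}\Big)=\Omega(k/N).\qquad■$$

### 4.3 Proof of Theorem 9

We need hypergraphs that have large degree but are sparse on small sets of vertices. Two classical facts provide them.

* For $\Delta,r\ge3$, there is a $\Delta$-regular graph of girth at least $r$ with at most $4\Delta^{r-1}$ vertices (Erdős and Sachs, 1963).
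* A graph on $m$ vertices with girth greater than $2s$, for an integer $s\ge1$, has at most $m^{1+1/s}+m$ edges (the Moore bound).

Set $g(1)=g(2)=1$.

**Step 1. One hypergraph for each $N$.** For large $N$, put

$$k=\max\{4,\lfloor g(N)/20\rfloor\},\qquad \Delta=k2^k,\qquad r=\Big\lfloor\frac{\ln N}{k\ln4}\Big\rfloor\ge14 .$$

Take the bipartite double cover of an Erdős–Sachs graph. Split each left vertex into $k$ vertices of degree $2^k$, and each right vertex into $2^k$ vertices of degree $k$. Neither operation lowers the girth.

The result is the incidence graph of a linear, $k$-uniform, $2^k$-regular hypergraph with at most $4k\Delta^{r-1}\le4^{kr}\le N$ vertices. Let $\mathcal G_N$ consist of enough disjoint copies to have between $5N$ and $6N$ vertices.

**Step 2. Counting traces.** Fix $m\ge3$ vertices of $\mathcal G_N$. From each edge containing at least two of them, choose one pair of them. The chosen pairs form a simple graph of girth at least $r/2$. By the Moore bound with $s=\lceil r/4\rceil-1\ge r/8$, there are at most $2m^{1+8/r}$ such edges.

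Since $k\le4g(N)$,

$$\frac{8\ln m}{r}\le100\,g(N)\frac{\ln m}{\ln N}\le200\,g(m).$$

The last step uses the monotonicity of $g/\ln$ if $m\le N$, and that of $g$ if $N<m\le6N$. Including singletons, there are at most $3me^{200g(m)}$ nonempty traces. This bound is trivial for $m\le2$. It is superadditive in $m$, so it also holds for the disjoint union $(V,\mathcal E)$ of all the $\mathcal G_N$.

**Step 3. Placing copies everywhere.** Let $\mathcal X$ be the set of pairs $(\sigma,v)$, where $\sigma$ is a finite sequence of edges and $v\in V$. For $\sigma=(E_1,\dots,E_h)$, put

$$S_\sigma=\bigcup_{i=1}^h\{(E_1,\dots,E_{i-1})\}\times E_i .$$

Let $\mathcal H$ be the family of all $S_\sigma$.

Given $S_\sigma$ and a finite $W$, choose an edge $E$ such that $\{\sigma\}\times E$ and $\{(\sigma,E)\}\times V$ both miss $W$. This is possible because there are infinitely many disjoint edges. The sets $S_{(\sigma,E,E')}$, $E'\in\mathcal E$, agree with $S_\sigma$ on $W$ and cut out a copy of $\mathcal E$. So $\mathcal H$ contains each $\mathcal G_N$ everywhere. By Theorem 11, every achievable rate is $\Omega(g(N)/N)$.

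A nonempty trace of $S_\sigma$ is determined by the deepest copy of $V$ that it meets, together with its part in that copy. By Step 2, $\mathcal H$ has at most $1+3ne^{200g(n)}$ traces on $n$ points. Theorem 10 shows that $g(N)/N$ is achievable.

Finally, if two points in different copies lie in a common $S_\sigma$, then every member containing the deeper point contains the other. So a shattered set lies within one copy. By linearity, it has at most two points. ■

### 4.4 Comparison with Rates for the Classification Error

The same two bounds separate halfspaces by dimension.

**Corollary 12** *Indicators of halfspaces in $\mathbb Q^d$ have optimal rate $1/N$ for $d=2$, and $(\ln N)/N$ for $d\ge5$.*

**Proof** Fix a halfspace $S_0$ and a finite set $W$. After a perturbation that preserves the trace on $W$, and a rational affine change of coordinates, $S_0=\{x_d<0\}$ and $W$ misses its boundary.

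Now take finitely many rational points and finitely many halfspaces of the form $\{x_d<h(x_1,\dots,x_{d-1})\}$, with $h$ affine. Multiply the last coordinates of the points, and the functions $h$, by a small rational $\epsilon>0$. Incidences are preserved, the points lie outside $W$, and the halfspaces agree with $S_0$ on $W$. So every such configuration is contained everywhere.

For $d=2$, points on a parabola realize any number of singletons. Apply Lemma 4 as in Theorem 11. The calculation (9) in Appendix B then gives the lower bound $\Omega(1/N)$.

For the upper bound, pass to the dual plane, treating upper and lower halfplanes separately. Agreeing with a given trace at one point is a halfplane constraint. In an arrangement of $n$ halfplanes, $O(nk)$ cells violate at most $k\ge1$ constraints (Clarkson and Shor, 1989). So Theorem 10 applies with constant $M$.

For $d\ge5$, the upper bound follows from Theorem 8 and Section 3.3. For the lower bound, put $k=\lfloor(\ln N)/2\rfloor$ and $m=\lceil5N/k\rceil$. Take as vertices the grid $\{1,\dots,k\}\times\{1,\dots,m\}$. Take as edges the lines $j=ai+b$, with integers $1\le a\le2^k$ and $b$, that contain $k$ grid points.

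Every vertex with $k2^k<j\le m-k2^k$ has the maximum degree $2^k$, and for large $N$ these are most of the vertices. Under the lifting $(i,j)\mapsto(i,j,i^2,ij,j^2)$, the condition $(j-ai-b)^2<1/2$ defines a halfspace of the required form. Theorem 11 applies. ■

The first five classes in Table 1 have finite VC dimension and an infinite Littlestone tree. By Hanneke and Moran (2026), each has optimal rate $o(N^{-1/2})$, and hence exponent $1/2$, for the excess classification error. All five also have polynomial rank-shatter coefficients. Neither fact distinguishes their very different learning curves for the AUC.

## 5. Conclusion and Open Questions

On a countable instance space, the best exponent for agnostic AUC maximization takes one of five values, determined by the conflicts among the posteriors compatible with the class. Two of these values do not occur in agnostic classification. At one of them there is a continuum of optimal rates.

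Three questions remain. First, we have no formula for the exact rate of every class of type 3. Theorems 10 and 11 suggest a relation to the size of $\epsilon$-nets, and halfspaces in dimensions three and four are natural test cases. Second, we have not determined which classes of type 1 admit a truly exponential rate. Third, Lemma 3 uses countability, and extending Theorem 8 to general measurable spaces requires a replacement for it.

## Appendix A. Proof of Theorem 8: Upper Bounds

By Lemma 3, it suffices to bound the expected regret uniformly over all marginals and all posteriors in a set $\mathcal C$ of each grade. By Lemma 5 and sample splitting, we may output a preference in grades 2 and 3. Constants may depend on $\mathcal C$.

**Step 1. Grade 1.** Let $\eta_1,\eta_2,\dots$ be dense in $\mathcal C$, and put $f=\sum_i2^{-i}\eta_i$. If some $\eta\in\mathcal C$ has $\eta(x)>\eta(x')$, then some $\eta_i$ shares this strict inequality and none reverses it. Hence $f(x)>f(x')$, and $f$ has zero regret.

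**Step 2. Grade 4.** Minimize $L_{\hat D}(f)$ over $f\in\mathcal C$. As in Freund et al. (2003), replace $\hat D$ by $D$ in one factor at a time. With one argument fixed, $\ell_f$ is the average of the indicators of a strict and a weak level set of $f$, or of their complements. Therefore

$$\sup_{f\in\mathcal C}|L_{\hat D}(f)-L_D(f)|\le2\sup_{G,y}\big|(\hat D-D)(G\times\{y\})\big|,$$

where $G$ ranges over a class of finite VC dimension. The right side has expectation $O(N^{-1/2})$ (Devroye and Lugosi, 2001, Chapter 3). Since $\eta\in\mathcal C$, Eq. (1) gives the same bound on the expected regret.

**Step 3. A tournament on far sets.** For grades 2 and 3 we use pairwise tests in the manner of Birgé (2006). Fix $\beta>0$ with $4\beta\le\gamma$. In grade 2, also require $3\beta\le\epsilon$, with $\epsilon$ as in Definition 6. Put

$$\lambda_\eta=\lfloor\eta/\beta\rfloor,\qquad\Phi(\eta,\eta')=\{x:|\lambda_\eta(x)-\lambda_{\eta'}(x)|\ge2\}.$$

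Outside $\Phi(\eta,\eta')$ we have $|\eta-\eta'|<2\beta$. Inside it, $\eta$ and $\eta'$ lie on opposite sides of $t=\beta(\lambda_\eta+\lambda_{\eta'}+1)/2$, each at distance at least $\beta/2$. By Sauer's lemma applied at each multiple of $\beta$, the functions $\lambda_\eta$ have at most $(n+1)^v$ patterns on $n$ points, for a constant $v$.

Let $d(\eta,\eta')$ be the number of training examples in $\Phi(\eta,\eta')$. Define

$$T(\eta,\eta')=\sum_{i:X_i\in\Phi(\eta,\eta')}\operatorname{sign}\big(\lambda_\eta(X_i)-\lambda_{\eta'}(X_i)\big)\,\big(Y_i-t(X_i)\big),$$

$$\kappa(\eta)=\max\{d(\eta,\eta'):\ \eta'\in\mathcal C,\ T(\eta,\eta')\le0\}.$$

Since $T$ is antisymmetric,

$$d(\eta,\eta')\le\max\{\kappa(\eta),\kappa(\eta')\}.\tag{6}$$

From now on $\eta$ is the true posterior. Given the instances, each term of $T(\eta,\eta')$ has mean at least $\beta/2$ and ranges over an interval of length one. Hoeffding's inequality gives

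$$\mathbf P\{T(\eta,\eta')\le0\mid X_1,\dots,X_N\}\le e^{-\beta^2d(\eta,\eta')/2}.\tag{7}$$

**Step 4. Grade 3.** Let $\hat\eta$ minimize $\kappa$ over $\mathcal C$. By (7) and a union bound over the patterns, $\mathbf E\kappa(\eta)=O(\ln N)$. By (6), $d(\eta,\hat\eta)\le\kappa(\eta)$.

The relative VC inequality (Anthony and Shawe-Taylor, 1993) states that

$$\mathbf P\big\{\exists G:\ \mu(G)-\hat\mu(G)>u\sqrt{\mu(G)}\big\}\le4(2N+1)^ve^{-Nu^2/4}$$

for any family with at most $(n+1)^v$ traces on $n$ points. Outside this event, $\mu(G)\le2\hat\mu(G)+u^2$ for all $G$. Applying it to the sets $\Phi(\eta,\eta')$ and integrating the tail gives

$$\mathbf E\,\mu(\Phi(\eta,\hat\eta))=O((\ln N)/N).$$

Prefer $x$ to $x'$ if some $\eta'\in\mathcal C$ has $\eta'(x)>\eta'(x')$ and $x,x'\notin\Phi(\hat\eta,\eta')$. Complete the preference arbitrarily. This is well defined: witnesses for opposite orders would conflict while differing by less than $4\beta\le\gamma$ at both instances.

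If neither instance lies in $\Phi(\eta,\hat\eta)$ and their posteriors differ, then $\eta$ itself is a witness. The regret is therefore at most $2\mu(\Phi(\eta,\hat\eta))$.

**Step 5. Grade 2.** Consider any finite sequence of instances. Let $B_k$ be the set of indices covered by those sets $\Phi(\eta,\eta')$ that contain at most $k$ terms of the sequence. We claim that $|B_k|\le sk$ for a constant $s$.

For each $i\in B_k$, choose a function $\eta_i$ whose far set covers $i$ and contains at most $k$ terms. Draw an arc from $i$ to every other index in that far set. Outdegrees are less than $k$, so Turán's theorem gives an independent set of size at least $|B_k|/(2k)$. At least a fraction $1/(1+1/\beta)$ of it shares one value $l$ of $\lambda_\eta$. These indices form a star with interval $[\beta(l-1),\beta(l+2))\cap[0,1]$, whose width is at most $\epsilon$. There are fewer than $L$ of them, which proves the claim.

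Apply the claim to the training instances. If $d(\eta,\eta')=k$, then the statistic $T(\eta,\eta')$ depends on $\eta'$ only through the pattern of $\lambda_{\eta'}$ on $B_k$. By (7),

$$\mathbf P\{\kappa(\eta)=k\mid X_1,\dots,X_N\}\le(sk+1)^ve^{-\beta^2k/2}.$$

To compare $x$ and $x'$, follow a function that minimizes $\kappa$ among the members of $\mathcal C$ that order them strictly. If there is none, decide arbitrarily. An error means that some $\eta'$ conflicts with $\eta$ on $(x,x')$ and has $\kappa(\eta')\le\kappa(\eta)$. By (6), $d(\eta,\eta')\le\kappa(\eta)$. Since $\mathcal C$ is doubly gapped, both instances lie in $\Phi(\eta,\eta')$.

Append two independent test instances to the training sequence. If $\kappa(\eta)=k$ and they are misranked, both belong to the set $B_{k+2}$ of the longer sequence. That set does not depend on the labels. By exchangeability, the expected regret is at most

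$$\sum_{k\ge0}(sk+1)^ve^{-\beta^2k/2}\,\frac{s^2(k+2)^2}{(N+2)(N+1)}=O(N^{-2}).\qquad■$$

## Appendix B. Proof of Theorem 8: Lower Bounds

Put $r_2=N^{-2}$, $r_3=N^{-1}$, $r_4=N^{-1/2}$ and $r_5=1$. Fix $k\in\{1,2,3,4\}$, and suppose an achievable rate $R$ is not $\Omega(r_{k+1})$. We must show that the type is at most $k$.

By a *link* we mean a continuous, nondecreasing, piecewise linear map of $[0,1]$ into itself, with finitely many pieces.

**Step 1. An invariant core.** Let $\mathcal K$ be the set of $\eta\in\mathcal P$ having no neighborhood in $\mathcal P$ that is covered by countably many closed sets of grade $k$. Then $\mathcal K$ is closed. Since $\mathcal P$ has a countable base, $\mathcal P\setminus\mathcal K$ is covered by countably many closed sets of grade $k$.

It remains to show that $\mathcal K$ is empty. Suppose it is not. We shall find a point of $\mathcal K$ with a closed neighborhood, relative to $\mathcal K$, of grade $k$. Together with the cover of $\mathcal P\setminus\mathcal K$, this contradicts the definition of $\mathcal K$.

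A strictly increasing link $\varphi$ acts continuously on $\mathcal P$ by composition. It preserves conflicts and level sets, maps stars to stars, and is Lipschitz. So the preimage of a closed set of grade $k$ is closed and has grade $k$. Consequently $\eta\in\mathcal K$ implies $\varphi\circ\eta\in\mathcal K$. Every link is a limit of strictly increasing ones, so *$\mathcal K$ is invariant under all links.*

**Step 2. Freezing a finite order.** Apply Lemma 4 to $\mathcal K$. Shrink $O$ so that membership depends only on the values on a finite set $W\supseteq\operatorname{supp}\mu_0$. Choose $\eta_0\in O$ with as many distinct values on $W$ as possible. After a slight contraction toward $1/2$, these values satisfy $0<v_1<\dots<v_q<1$.

Decrease $\tau$ so that consecutive numbers among $0,v_1,\dots,v_q,1$ differ by at least $4\tau$, and so that

$$U=\{\eta\in\mathcal K:\ |\eta-\eta_0|\le\tau\text{ on }W\}\subseteq O .$$

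Every $\eta\in U$ preserves the strict inequalities of $\eta_0$ on $W$. By maximality, it also preserves the ties. So a strictly increasing link, moving no value by more than $\tau$, carries $\eta$ into

$$U_0=\{\eta\in\mathcal K:\ \eta=\eta_0\text{ on }W\}.$$

We call this *normalizing* $\eta$. It preserves conflicts and level sets.

**Step 3. Five obstructions.** If the laws of the sample under $D$ and $D'$ have total variation distance at most $1/2$, then

$$\mathbf E_D\,\ell_{f_N}(x',x)+\mathbf E_{D'}\,\ell_{f_N}(x,x')\ge1/2.\tag{8}$$

This applies whenever the marginals coincide and the posteriors differ only on a set of mass at most $\tau/N$.

Suppose the distance is at most $1/2$, the marginals coincide, and the posteriors conflict on $(x,x')$, each separating the two instances by at least $\delta$. Then (8) shows that one of the two expected regrets is at least $\mu(x)\mu(x')\delta/4$. We combine these observations with (2).

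**(a)** *If two members of $U_0$ conflict, then $R=\Omega(N^{-2})$.*

Add mass $\tau/(2N)$ at each of the two instances.

**(b)** *If two members of $U_0$ conflict on $(x,z)$ and agree at $z$, then $R=\Omega(1/N)$.*

Add mass $\tau/2$ at $z$ and $\tau/(2N)$ at $x$.

**(c)** *If two members of $U_0$ conflict, and the four values involved lie in a closed interval $J$ containing at most one $v_j$, then $R=\Omega(N^{-1/2})$.*

Enlarge $J$ so that it contains exactly one $v_j$. Apply to both posteriors a link that fixes $v_1,\dots,v_q$ and equals $t\mapsto v_j+\epsilon(t-v_j)$ on $J$. Add mass $\tau/2$ at each of the two instances.

The new posteriors lie in $U_0$ and conflict with $\delta$ proportional to $\epsilon$. Since $0<v_j<1$, the Kullback–Leibler divergence per example is $O(\epsilon^2)$. For $\epsilon=c/\sqrt N$ with $c$ small, Pinsker's inequality bounds the distance between the laws of the sample by $1/2$.

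**(d)** *If $U_0$ is not VC-major, then $R=\Omega(1)$.*

Let the level sets shatter $L$ points, and put $V=\{0,v_1,\dots,v_q,1\}$. Given a nontrivial level set $\{\eta>t\}$, round the values at most $t$ down to $V$ and the others up to $V$. On the finitely many relevant values, this rounding is realized by a link fixing $V$. It preserves the level set.

Each $V$-valued pattern has at most $q+3$ level sets. So $U_0$ realizes at least $(2^L-2)/(q+3)$ patterns with values in $V$.

Natarajan's lemma (Natarajan, 1989) bounds the number of such patterns by $L^h|V|^{2h}$. Here $h$ is the largest number of points at which two distinct values can be prescribed so that all $2^h$ combinations occur. Thus $h$ is unbounded. By the pigeonhole principle, for every $N$ there are $2N$ points and values $a<b$ in $V$ such that $U_0$ realizes every $\{a,b\}$-pattern on those points.

Add mass $\tau/(2N)$ at each point, and average the expected regret over the patterns. For each pair of points, apply (8) to the patterns that differ by swapping $a$ and $b$ on that pair. This gives

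$$KR(N)\ge\binom{2N}{2}\Big(\frac\tau{2N}\Big)^2\,\frac{b-a}8\ge\frac{\tau^3}8 .$$

**(e)** *Let $U'=\{\eta\in U:|\eta-\eta_0|\le\tau/(8q)\text{ on }W\}$. If $U$ is gapped with $\gamma=\tau$, and $U'$ has arbitrarily large stars of width at most $\tau/4$, then $R=\Omega(1/N)$.*

Discard at most half of a star, so that all values $\eta_i(x_i)$ lie on the same side of $I$. Say they lie above it; the other case is symmetric. Any two $\eta_i,\eta_j$ now conflict on $(x_i,x_j)$. By the gap, all but at most one index satisfy $\eta_i(x_i)\ge\inf I+\tau$. Keep $L=2N$ such indices.

Let $J$ be the union of $I$ and the intervals $[v_j-\tau/(8q),\,v_j+\tau/(8q)]$. Its total length is at most $\tau/2$. Let $\varphi(t)$ be the length of $[0,t]\setminus J$. The functions $\varphi\circ\eta_i$ lie in $U$ and agree on $W$. They take one common value at the points $x_j$ with $j\ne i$, and exceed it by at least $\delta=\tau/2$ at $x_i$.

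Add mass $\tau/L$ at each $x_i$. On the support, the $i$-th and $j$-th posteriors differ only at $x_i$ and $x_j$. Applying (8) to every pair and averaging over the $L$ distributions gives

$$KR(N)\ge\frac1L\binom L2\Big(\frac\tau L\Big)^2\frac\delta2=\Omega(1/N).\tag{9}$$

**Step 4. The cases $k=1,3,4$.** If $k=1$, then (a) and normalization show that $U$ has no conflicts. For every $k$, (d) and normalization show that $U$ is VC-major. This settles $k=4$.

Now let $k\le3$, so that $R$ is not $\Omega(N^{-1/2})$. Suppose $\eta,\eta'\in U$ conflict on $(x,x')$ and differ by less than $\tau$ at both instances. The interval between $\eta(x)$ and $\eta'(x)$ meets the interval between $\eta(x')$ and $\eta'(x')$. So the four values span less than $2\tau$.

After normalization they span less than $4\tau$, which contradicts (c). Thus $U$ is gapped with $\gamma=\tau$. This settles $k=3$.

**Step 5. The case $k=2$.** Now $R$ is not $\Omega(1/N)$. By Step 4 and (e), $U'$ is VC-major and star-bounded. It remains to find a doubly gapped neighborhood inside it.

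Choose $\eta_1\in U_0$ taking values in as many of the open intervals $(v_j,v_{j+1})$ as possible. Extend $W$ to $W^+$ by adding one instance whose value lies in each such interval. Let $U''\subseteq U'$ be a closed neighborhood of $\eta_1$ in $\mathcal K$ whose members all order $W^+$ as $\eta_1$ does.

Suppose $\eta,\eta'\in U''$ conflict on $(x,x')$. Apply strictly increasing links so that both agree with $\eta_1$ on $W^+$. Let $J$ be the smallest interval containing their four values at $x$ and $x'$.

By (b), no value $\eta_1(z)$ with $z\in W^+$ lies strictly between $\eta(x)$ and $\eta'(x)$. The same holds for $x'$. If such a value were interior to $J$, then both values at $x$ would lie weakly on one side of it, and both values at $x'$ weakly on the other. That is incompatible with a conflict. So the interior of $J$ contains no value of $\eta_1$ on $W^+$.

By (c), $J$ contains at least two of the $v_j$. Hence $J=[v_j,v_{j+1}]$ for some $j$, and $\eta_1$ takes no value in its interior. The functions $\eta$ and $\eta'$ already take values in every interval in which $\eta_1$ does. By the maximality of $\eta_1$, neither takes a value in the interior of $J$.

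Therefore, at both $x$ and $x'$, one posterior equals $v_j$ and the other equals $v_{j+1}$. Undoing the links moves these values by at most $\tau$. The original posteriors thus differ by at least $2\tau$ at both instances. So $U''$ is doubly gapped and has grade 2.

In every case we have found the neighborhood required in Step 1. ■
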